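\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Data-Rate Theorem for Linear Self-triggered Consensus Protocols Designed from Noisy Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how little communication suffices for leader-following consensus of identical discrete-time linear agents known only through noisy offline data. The plant is constant and stabilizable. The data are well conditioned, satisfy their noise bound with a margin, and have noise-to-signal ratio $\varepsilon\to0$. We consider all protocols that are linear once the event times are given, with an arbitrary triggering rule. Consensus is required for every plant consistent with the data, with overshoot polynomial in $1/\varepsilon$ and a bounded excess over the average message count. For exponentially unstable agents, the largest average number of time steps per real number delivered to a follower is $(1+o(1))\log(1/\varepsilon)/\log M$, where $M$ is the product of the moduli of the unstable eigenvalues. This holds on every directed graph with a spanning tree rooted at the leader. A periodic protocol computed from the data, with graph-independent gains, attains the limit, so state-dependent triggering cannot improve the leading term. For single-input agents with held inputs, the formula gives the best average inter-event time. For agents of spectral radius one, the limit has order $\varepsilon^{-1/d}\log(1/\varepsilon)$, where $d$ is the size of the largest Jordan block on the unit circle.
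\end{abstract}

\section{Introduction}
Agents in a multi-agent system (MAS) must exchange information to reach consensus, and each exchange costs bandwidth and energy. Event-triggered and self-triggered control reduce this cost by letting the state determine the transmission times \cite{Heemels,Nowzari}. A self-triggering mechanism (STM) fixes the next time in advance, so that sensors can sleep in between. To do so, it has to predict the state.

When no model is available, the prediction must come from data. Noisy data determine a set of consistent plants, and robust design for this set is well developed \cite{Waarde}, including under aperiodic sampling \cite{Wildhagen}. Li \emph{et al.} \cite{Li} brought this approach to self-triggered consensus control (STC). They gave sufficient conditions for designing a gain and an STM, and compared numerically the transmissions used by several designs. They listed the conservatism of their lifted representation and their use of the graph Laplacian as matters for further work. A trade-off between data and control frequency was also observed numerically in \cite{Romer}. Sufficient conditions, however, leave the basic question open: \emph{given data of a certain quality, how much communication does the best self-triggered protocol need?}

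For a known plant and an imperfect channel, such questions are answered by the Mahler measure $M$, the product of the moduli of the unstable eigenvalues. Stabilization takes $\log M$ nats per step over a digital channel \cite{Tatikonda,Nair}. The same quantity governs Gaussian channels \cite{Braslavsky}, parallel input channels \cite{Qiu}, and consensusability \cite{You}. Parametric uncertainty raises the required bit rate \cite{Okano}. In our problem the channel carries exact real numbers, and the only imperfection lies in the offline data.

Three earlier results are closest to ours. First, a single-input state feedback tolerates a relative gain error of order at most $1/M$ \cite{Elia,Fu}. Applied to a sampled plant with gain error $\varepsilon$, this limits a \emph{constant} period with a \emph{constant} gain to $\log(1/\varepsilon)/\log M+O(1)$. Second, Ranade and Sahai \cite{Ranade} assigned a capacity to a scalar actuator whose gain changes unpredictably at every step. Third, Antunes and Hespanha \cite{Antunes} showed, for a known plant, that event triggering cannot improve both the $\ell_2$ gain and the transmission rate of optimal periodic control. None of these covers a constant unknown plant under state-dependent triggering. There, time-varying feedback may enlarge gain margins \cite{KPT}, event times carry information \cite{Khojasteh}, and the triggering rule may learn the plant.

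This paper answers the question for linear protocols in the limit of accurate data. Let $h^\star$ be the largest average number of steps per real number delivered to a follower, and let $\mathrm{SNR}=\varepsilon^{-2}$ be the signal-to-noise ratio of the data. For stabilizable agents with $M>1$, under the data and transient conditions of Section~\ref{sec:pre}, we prove
\begin{equation}\label{eq:law}
h^\star\log M=(1+o(1))\,\tfrac12\log\mathrm{SNR}.
\end{equation}
Each real number sent online is thus worth one use of a Gaussian channel with the signal-to-noise ratio of the offline experiment.

The contributions, all under those conditions, are the following.
\begin{enumerate}
\item A periodic zero-order-hold protocol computed from the data attains \eqref{eq:law} when all entries of both system matrices are uncertain. No genericity is assumed, and the gains do not depend on the graph.
\item No linear protocol does better, even with time-varying gains, unlimited memory, and an asynchronous triggering rule that knows the true plant.
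\item For agents of spectral radius one, $h^\star$ has order $\varepsilon^{-1/d}\log(1/\varepsilon)$, where $d$ is the size of the largest Jordan block on the unit circle.
\end{enumerate}

Section~\ref{sec:pre} formulates the problem. Section~\ref{sec:main} proves these results and two further converses under different hypotheses. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:con} concludes.

\emph{Notation.} Norms are Euclidean or spectral, and logarithms are natural. The spectral radius is $\varrho(A)$, and $M(A):=\prod_\lambda\max\{1,|\lambda|\}$, with eigenvalues counted by multiplicity. The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the true plant, the number $N$ of followers, and the number $\tau$ in Assumption~\ref{as:data}. ``Small $\varepsilon$'' means below a threshold with the same dependence.

\section{Preliminaries and Problem Formulation}\label{sec:pre}
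\subsection{Graph theory}
The leader has index $0$ and the followers have indices $1,\dots,N$. For $j\ne i$, the weight $a_{ij}$ is positive if follower $i$ can obtain the state of agent $j$. All other weights are zero. The matrix $\mathcal H\in\mathbb R^{N\times N}$ has entries $\mathcal H_{ii}=\sum_{j=0}^Na_{ij}$ and $\mathcal H_{ij}=-a_{ij}$ for $j\neq i$.

\begin{assumption}[Communication topology]\label{as:graph}
The graph has a directed spanning tree rooted at the leader.
\end{assumption}

We fix one such tree and write $\pi(i)$ for the parent of $i$. It can be found once, by flooding a token from the leader and letting each follower keep the neighbor from which it first hears.

\subsection{Distributed self-triggered control}
The agents obey
\begin{equation}\label{eq:mas}
x_i(t+1)=Ax_i(t)+Bu_i(t),\qquad i=0,\dots,N,
\end{equation}
with $x_i\in\mathbb R^n$, $u_i\in\mathbb R^p$ and $u_0\equiv0$. The true pair $(A_{\rm tr},B_{\rm tr})$ is unknown and is assumed stabilizable throughout. Put $\varrho:=\varrho(A_{\rm tr})$ and $M:=M(A_{\rm tr})$. The vector $\delta$ stacks the errors $\delta_i:=x_i-x_0$, and consensus means $\delta(t)\to0$.

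The controller in \cite{Li} has the form
\begin{equation}\label{eq:li}
u_i(t)=Kz_i(t^i_k),\qquad z_i:=\sum_{j=0}^Na_{ij}(x_i-x_j),
\end{equation}
for $t^i_k\le t<t^i_{k+1}$, with the times $t_k^i$ chosen by an STM. We allow a much larger class.

\begin{definition}[Linear protocol]\label{def:prot}
At each time $t$, a triggering rule selects integers $k_i(t)\ge0$, $i=1,\dots,N$. These integers form the \emph{timetable}. Follower $i$ then receives $k_i(t)$ real numbers, called \emph{messages}. Each message is a linear function of the states $x_j(s)$, $0\le j\le N$, $s\le t$. The input $u_i(t)$ is a linear function of the messages received by follower $i$ up to time $t$.

The coefficients of these functions may depend only on the offline data, the graph, $t$, and the timetable up to $t$. The triggering rule may use any information, including the plant and the initial state.
\end{definition}

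Everything that reaches the input is counted, including readings of the follower's own state. The law \eqref{eq:li} with any STM is a linear protocol with $p$ messages per event. So is its variant that uses the neighbors' last broadcast states.

\subsection{Pre-collected data}
One or more offline experiments provide matrices with
\[
X_+=A_{\rm tr}X+B_{\rm tr}U+W,\qquad \|W\|\le\omega,
\]
where $W$ is unknown and $\omega>0$ is known. As in \cite{Li}, online operation is noise-free. We assume that $D:=[X^\top\ U^\top]^\top$ has full row rank, and define
\begin{gather*}
\Sigma:=\{[A\ B]:\|X_+-[A\ B]D\|\le\omega\},\\
[\hat A\ \hat B]:=X_+D^\dagger,\quad \varepsilon:=\frac{\omega}{\sigma_{\min}(D)},\quad L:=\log\frac1\varepsilon .
\end{gather*}
The next assumption is used only in the converse results. It prevents the data from being far more informative than $\varepsilon$ indicates.

\begin{assumption}[Requirement on the data]\label{as:data}
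For a fixed $\tau\in(0,1)$, we have $\|W\|\le(1-\tau)\omega$ and $\sigma_{\min}(D)\ge\tau\|D\|$.
\end{assumption}

\begin{lemma}[Size of the consistent set]\label{lem:size}
The set $\Sigma$ lies in the ball of radius $\varepsilon$ about $[\hat A\ \hat B]$. Under Assumption~\ref{as:data}, it contains the ball of radius $\tau^2\varepsilon$ about $[A_{\rm tr}\ B_{\rm tr}]$.
\end{lemma}
\begin{proof}
For $Z\in\Sigma$, the matrix $Z-[\hat A\ \hat B]=(ZD-X_+)D^\dagger$ has norm at most $\varepsilon$. If $\|\Delta\|\le\tau^2\varepsilon$, then $\|\Delta D\|\le\tau\omega$, so $\|W-\Delta D\|\le\omega$.
\end{proof}

The noise model enters our proofs only through these two inclusions.

\begin{definition}[Best message spacing]\label{def:adm}
Let $\kappa\ge1$ be an integer. A linear protocol is \emph{$(h,\kappa)$-admissible} if, for every constant $[A\ B]\in\Sigma$ and every initial state,
\begin{enumerate}
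\item $\delta(t)\to0$, and $\|\delta(t)\|\le\varepsilon^{-\kappa}\|\delta(0)\|$ for all $t$;
\item for all $t$, the followers together receive at most $N(\kappa+t/h)$ messages before time $t$.
\end{enumerate}
The supremum of all $h$ for which such a protocol exists is denoted by $h^\star_\kappa$.
\end{definition}

The second requirement is an average dwell-time condition, imposed only from time zero. Remark~\ref{rem:kappa} shows that some bound on the tolerance $\kappa$ is needed.

\section{Communication Limits of Data-driven Self-triggered Control}\label{sec:main}
We construct the protocol in Section~\ref{sec:design} and prove the matching converse in Section~\ref{sec:conv}. Section~\ref{sec:marg} treats the case $\varrho=1$, and Section~\ref{sec:other} considers two other classes of controllers. If $\varrho<1$ and $\varepsilon$ is small, the zero input is admissible and $h^\star_\kappa=\infty$.

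\subsection{Data-driven protocol design}\label{sec:design}
Let $q:=n+p$. A held input is described by
\[
\Xi(A,B):=\begin{bmatrix}A&B\\0&I\end{bmatrix}\in\mathbb R^{q\times q}.
\]
Write $\Xi_{\rm tr}$ and $\hat\Xi$ for its values at the true and estimated plants. Put $\zeta_i:=x_i-x_{\pi(i)}$.

Follower $i$ has events at $t_k^i=t_0^i+kh$, with an arbitrary offset $0\le t_0^i<h$. Its input is zero before $t_0^i$ and is held between events. At $t=t_k^i$ it receives one message $v$ and sets
\begin{equation}\label{eq:prot}
u_i(t)=u_i(t-1)+g_kv,\qquad v=K_k\begin{bmatrix}\zeta_i(t)\\u_i(t-1)\end{bmatrix}.
\end{equation}
The nonzero directions $g_k\in\mathbb R^p$ and the rows $K_k\in\mathbb R^{1\times q}$ have period $q$ in $k$. This is a linear protocol.

As in \cite{Wildhagen,Li}, we need a data-based description of the lifted plant. A norm bound will be enough. Set $\eta_0:=0$ and
\[
\eta_s:=\varepsilon\sum_{j=0}^{s-1}\|\hat\Xi^{s-1-j}\|\big(\|\hat\Xi^j\|+\eta_j\big).
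\]

\begin{lemma}[Data-driven bound for the lifted plant]\label{lem:lift}
Every product $\Pi_s=\Xi_{s-1}\cdots\Xi_0$ of matrices $\Xi(A,B)$ with $[A\ B]\in\Sigma$ satisfies $\|\Pi_s-\hat\Xi^s\|\le\eta_s$. If $\varrho>1$, $\varepsilon$ is small and $1\le h\le L/\log M$, then $\eta_h\le C\varepsilon h^C\varrho^h$.
\end{lemma}
\begin{proof}
The first claim follows by induction from
\[
\Pi_s-\hat\Xi^s=\sum_{j<s}\hat\Xi^{s-1-j}(\Xi_j-\hat\Xi)\Pi_j .
\]
Choose $\mu=Ch^q$ with $\|\Xi_{\rm tr}^s\|\le\mu\varrho^s$ for $s\le h$. For small $\varepsilon$ we have $6\varepsilon h\mu\le1$. The same identity, applied to $\hat\Xi^s-\Xi_{\rm tr}^s$, gives $\|\hat\Xi^s\|\le2\mu\varrho^s$ by induction on $s\le h$. Another induction gives $\eta_s\le6\varepsilon h\mu^2\varrho^s\le\mu\varrho^s$.
\end{proof}

The gains come from a periodic linear-quadratic problem. Let $b_j:=[0\ \ g_j^\top]^\top\in\mathbb R^q$. For a matrix $F$ and a number $\alpha>1$, define $V_j\ge0$ by
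\begin{equation}\label{eq:lq}
V_j(y)^2:=\inf_{v_0,v_1,\ldots\in\mathbb R}\ \sum_{l\ge0}\alpha^{2l}\|y_l\|^2,
\end{equation}
where $y_0=y+b_jv_0$ and $y_l=Fy_{l-1}+b_{j+l}v_l$. Put
\[
\gamma(F,\alpha):=\max_j\ \sup_{\|y\|=1}V_j(y).
\]
Suppose that this number is finite. Then \eqref{eq:lq} is a minimum-norm problem over a closed affine subspace that depends linearly on $y$. Hence $V_j$ is a seminorm, the optimal first input has the form $v_0=K_jy$, and
\[
V_j(y)^2=\|y_0\|^2+\alpha^2V_{j+1}(Fy_0)^2,\qquad y_0=(I+b_jK_j)y .
\]
Whenever $\|F'-F\|\le\eta$, it follows that
\begin{equation}\label{eq:rob}
\begin{gathered}
\|y_0\|\le V_j(y),\\
V_{j+1}(F'y_0)\le\big(\alpha^{-1}+\eta\,\gamma(F,\alpha)\big)V_j(y).
\end{gathered}
\end{equation}

The design uses the gains $K_j$ of \eqref{eq:lq} for $F=\hat\Xi^h$ and $\alpha=2$. It accepts the period $h$ and the directions $g_j$ if
\begin{equation}\label{eq:test}
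\eta_h\,\gamma(\hat\Xi^h,2)\le\tfrac14 .
\end{equation}
This test involves only the data. If $p=1$, the input in $y_0$ is free. The problem then depends neither on $j$ nor on the old input, and \eqref{eq:prot} reduces to $u_i=K\zeta_i(t_k^i)$ with a constant gain.

The next lemma is the main estimate for the design.

\begin{lemma}[Steering with one number per event]\label{lem:steer}
Let $\varrho>1$. There is an infinite set of positive integers with bounded gaps such that, for each $h$ in it, some nonzero $g_0,\dots,g_{q-1}\in\{0,\dots,q\}^p$ give
\[
\gamma(\Xi_{\rm tr}^h,4)\le Ch^C(M/\varrho)^h .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: the steering matrix.} Let $\lambda_1,\dots,\lambda_r$ be the eigenvalues of $\Xi_{\rm tr}$ of modulus at least one, in order of nonincreasing modulus. Put $\ell_i:=\log|\lambda_i|\ge0$, so that $\ell_1=\log\varrho$ and $\sum_i\ell_i=\log M$. Choose a surjection $P:\mathbb C^q\to\mathbb C^r$ with $P\Xi_{\rm tr}=\Lambda P$, where $\Lambda$ is a Jordan matrix with this diagonal. Its kernel is the stable subspace of $\Xi_{\rm tr}$.

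Let $\beta:=P[0\ \ I]^\top$. A left eigenvector of $\Xi_{\rm tr}$ that annihilates $[0\ \ I]^\top$ has the form $[w\ \ 0]$, with $wA_{\rm tr}=\lambda w$ and $wB_{\rm tr}=0$. Stabilizability and the Hautus test therefore show that $(\Lambda,\beta)$ is controllable.

For directions in $\{0,\dots,q\}^p$, define
\begin{gather*}
G(g_0,\dots,g_{r-1}):=[\beta g_0,\ \Lambda^{-h}\beta g_1,\ \dots,\ \Lambda^{-(r-1)h}\beta g_{r-1}],\\
\Omega:=\exp\Big(-h\sum_{i=1}^r(i-1)\ell_i\Big).
\end{gather*}
The entries satisfy
\begin{equation}\label{eq:entry}
|G_{ij}|\le Ch^re^{-(j-1)h\ell_i}.
\end{equation}
Delete one row and one column. After sorting, the remaining $\ell_i$ dominate $\ell_2,\dots,\ell_r$, and the remaining numbers $j-1$ dominate $0,\dots,r-2$. By the rearrangement inequality, every cofactor of $G$ has modulus at most
\begin{equation}\label{eq:cof}
Ch^{r^2}\exp\Big(-h\sum_{i=2}^r(i-2)\ell_i\Big)=Ch^{r^2}\Omega\,(M/\varrho)^h .
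\end{equation}

\emph{Step 2: one large determinant.} Consider the finitely many ratios $z=\lambda_i/\lambda_j$ with $|z|=1$ and $z\ne1$. We restrict $h$ to large integers satisfying $|z^{h-1}-1|<|z-1|/2$ for all of them. These integers have bounded gaps, because a rotation of a torus returns to any neighborhood of the identity with bounded gaps. For such $h$ we have $|z^h-1|\ge|z-1|/2$.

Let $(Z,b)$ be a controllable single-input pair of size $k$, whose eigenvalues $z_1,\dots,z_k$ are among the $\lambda_i$ and all have modulus $e^\ell$. With $f(z)=z^{-h}$,
\begin{multline*}
\det[b,f(Z)b,\dots,f(Z)^{k-1}b]\\
=\det[b,Zb,\dots,Z^{k-1}b]\prod_{i<j}\frac{f(z_j)-f(z_i)}{z_j-z_i},
\end{multline*}
where the quotient means $f'(z_i)$ if $z_i=z_j$. For distinct eigenvalues this is Vandermonde's formula, and the general case follows by continuity. Each quotient has modulus at least $ce^{-h\ell}$. For a fixed pair $(Z,b)$ and any $j\ge0$, we obtain
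\begin{multline}\label{eq:kry}
\big|\det[Z^{-jh}b,\dots,Z^{-(j+k-1)h}b]\big|\\
\ge c\exp\big(-h\ell\,(j+\dots+(j+k-1))\big).
\end{multline}

Split $\{1,\dots,r\}$ into groups of equal $\ell_i$. The part $(\Lambda',\beta')$ of $(\Lambda,\beta)$ belonging to one group is controllable. As in Wonham's decomposition \cite{Wonham}, let $E_s$ be the smallest $\Lambda'$-invariant subspace containing the first $s$ columns of $\beta'$. Among the columns of $G$ whose indices lie in this group, give the first $\dim E_1$ the first coordinate direction of $\mathbb R^p$. Give the next $\dim E_2-\dim E_1$ the second coordinate direction, and so on.

In a fixed basis adapted to $E_1\subseteq\dots\subseteq E_p$, the diagonal block of $G$ for this group is block triangular. Its own diagonal blocks have the form in \eqref{eq:kry}. So the product of the determinants of the group blocks has modulus at least $c\Omega$.

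In the Leibniz expansion of $\det G$, this product is the sum over the permutations that preserve every group. By \eqref{eq:entry} and the strict rearrangement inequality, each other permutation contributes at most $Ch^{r^2}e^{-ch}\Omega$. Thus $|\det G|\ge c\Omega$ for these directions and large $h$.

\emph{Step 3: all starting phases.} Let $f_j:=\det G(g_j,\dots,g_{j+r-1})$ for $0\le j<q$, with indices modulo $q$. Since $r\le q$, each $f_j$ has degree at most one in each of the $pq$ scalar variables. Let $\|\cdot\|_*$ denote the maximum modulus on $\{0,\dots,q\}^{pq}$. This is a norm on the polynomials of degree at most $q$ in each variable.

A product of nonzero polynomials is nonzero. Compactness of unit spheres therefore gives $\|\prod_jf_j\|_*\ge c\prod_j\|f_j\|_*$, with $c$ depending only on $p$ and $q$. At a grid point maximizing $|\prod_jf_j|$, each factor satisfies $|f_j|\ge c\|f_j\|_*$. By Step 2, $\|f_j\|_*\ge c\Omega$.

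Fix this grid point. Every $g_j$ is nonzero, since $f_j\neq0$ there. By \eqref{eq:cof}, all $q$ shifted matrices $G$ have inverses of norm at most $Ch^{r^2}(M/\varrho)^h$.

\emph{Step 4: steering.} Given a phase $j$ and a real unit vector $y$, solve $Py+G(g_j,\dots,g_{j+r-1})v=0$ for $v=(v_0,\dots,v_{r-1})$. Put $v_l=0$ for $l\ge r$. The trajectory in \eqref{eq:lq} with $F=\Xi_{\rm tr}^h$ satisfies
\[
Py_l=-\sum_{l<s<r}\Lambda^{-(s-l)h}\beta g_{j+s}v_s .
\]
This has norm at most $Ch^r\|v\|$ and vanishes for $l\ge r-1$. For large $h$, the restriction of $F$ to the stable subspace has norm at most $1/8$. So the stable component of $y_l$ is at most $C8^{-l}(1+\|v\|)$.

Taking real parts gives a real trajectory of no larger cost. Hence $V_j(y)\le Ch^r(1+\|v\|)$, and Step 3 completes the proof.
\end{proof}

\begin{thm}[Data-driven consensus and design]\label{thm:design}
Let Assumption~\ref{as:graph} hold.
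\begin{enumerate}
\item If \eqref{eq:test} holds, then \eqref{eq:prot} achieves exponential consensus for every plant in $\Sigma$ and all offsets. This remains true if the common plant varies in $\Sigma$ with time.
\item Let $\varrho>1$ and let $\varepsilon$ be small. Then \eqref{eq:test} holds for some directions in $\{0,\dots,q\}^p$ and some period $h$ with
\[
h\log M\ge L-C\log L .
\]
The resulting protocol is $(h,\kappa_0)$-admissible, where $\kappa_0$ depends only on the true plant and $N$. Its overshoot bound also holds for plants varying in $\Sigma$.
\end{enumerate}
\end{thm}
\begin{proof}
1) We have $\zeta_i(t+1)=A\zeta_i(t)+Bu_i(t)-Bu_{\pi(i)}(t)$. Let $\mathcal V_k$ be the value of $V_k$ at the vector in \eqref{eq:prot} at the $k$th event of follower $i$. Put $\hat\gamma:=\gamma(\hat\Xi^h,2)$ and $\chi:=2\max_\Sigma\|\Xi(A,B)\|$. Over one period, the parent's input changes this vector by at most $\chi^h\max\|u_{\pi(i)}\|$. Lemma~\ref{lem:lift} and \eqref{eq:rob} give
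\begin{equation}\label{eq:casc}
\mathcal V_{k+1}\le\tfrac34\mathcal V_k+\hat\gamma\chi^h\max_{t_k^i\le t<t^i_{k+1}}\|u_{\pi(i)}(t)\| .
\end{equation}
During that period, $\|(\zeta_i,u_i)\|\le\chi^h(\mathcal V_k+\max\|u_{\pi(i)}\|)$. Since $u_0=0$, induction down the tree shows that all $\zeta_i$ and $u_i$ decay exponentially. Each $\delta_i$ is a sum of vectors $\zeta_j$ along a path, so consensus follows.

2) Put $\gamma_{\rm tr}:=\gamma(\Xi_{\rm tr}^h,4)$. For the periods $h\le L/\log M$ and the directions of Lemma~\ref{lem:steer}, Lemma~\ref{lem:lift} gives
\[
\eta_h\gamma_{\rm tr}\le C\varepsilon h^CM^h .
\]
These periods have bounded gaps. So one of them satisfies both $\eta_h\gamma_{\rm tr}\le1/8$ and $h\log M\ge L-C\log L$.

Apply the optimal gains for $(\Xi_{\rm tr}^h,4)$ to the matrix $\hat\Xi^h$. By \eqref{eq:rob}, the resulting trajectory satisfies $\|y_l\|\le(3/8)^l\gamma_{\rm tr}\|y\|$. Therefore
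\[
\hat\gamma^2\le\gamma_{\rm tr}^2\sum_{l\ge0}(9/16)^l\le4\gamma_{\rm tr}^2,
\]
which proves \eqref{eq:test}.

Finally, $h\le CL$ implies that $\hat\gamma$ and $\chi^h$ are at most $\varepsilon^{-C}$. By \eqref{eq:casc}, each of the at most $N$ levels of the tree increases the overshoot by at most a factor $\varepsilon^{-C}$. Each follower receives at most $1+t/h$ messages before time $t$.
\end{proof}

\subsection{A converse for arbitrary triggering rules}\label{sec:conv}
We scale the input matrix by a constant $\theta$. For a fixed timetable, the determinant of the unstable part of the closed loop is a polynomial in $\theta$. Its degree is at most the number of messages, however long the horizon is. This lets us choose one plant that is unfavorable for all timetables at once. The final covering step is the volume argument familiar from data-rate theory \cite{Tatikonda,Nair} and switched systems \cite{Dettmann}.

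\begin{lemma}[Finite-horizon communication bound]\label{lem:conv}
Fix $A$, $B$, $0<\varepsilon_1\le1$, $\Gamma\ge1$ and integers $T,m\ge1$. Suppose that a linear protocol delivers at most $m$ messages before time $T$ and achieves $\|\delta(T)\|\le\Gamma\|\delta(0)\|$, for every initial state and every constant plant $(A,\theta B)$ with $|\theta-1|\le\varepsilon_1$. Then, with $S:=\binom{NT+m}{m}$,
\begin{equation}\label{eq:conv}
NT\log M(A)\le m\log\frac{6Sm}{\varepsilon_1}+\log S+Nn\log\Gamma .
\end{equation}
\end{lemma}
\begin{proof}
Let $A$ have $r\ge1$ eigenvalues outside the closed unit disc; if there are none, the claim is trivial. Choose $Q\in\mathbb R^{r\times n}$ with orthonormal rows such that $QA=A_uQ$, where $A_u$ has exactly those eigenvalues. Start from $x_0(0)=0$ and $\delta(0)=(I_N\otimes Q^\top)\xi$, with $\xi\in\mathbb R^{Nr}$.

At most $S$ timetables can occur on $\{0,\dots,T-1\}$. Impose one of them, say $\sigma$, and stack its messages in chronological order in a vector $v$. By Definition~\ref{def:prot},
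\begin{align*}
v&=C_\sigma\xi+\theta D_\sigma v,\\
(I_N\otimes Q)\delta(T)&=\Psi\xi+\theta E_\sigma v,\qquad \Psi:=(I_N\otimes A_u)^{T},
\end{align*}
where the matrices do not depend on $\theta$. A message affects only later states, so $D_\sigma$ is strictly lower triangular.

Eliminating $v$ gives $(I_N\otimes Q)\delta(T)=\Phi_\sigma(\theta)\xi$. Since $\det(I-\theta D_\sigma)=1$, the Schur complement formula yields
\[
\det\Phi_\sigma(\theta)=\det\begin{bmatrix}I-\theta D_\sigma&-C_\sigma\\ \theta E_\sigma&\Psi\end{bmatrix}.
\]
At most $m$ columns contain $\theta$, and $\Phi_\sigma(0)=\Psi$. Hence
\[
|\det\Phi_\sigma(\theta)|=M(A)^{NT}\prod_j|1-\theta/\theta_{\sigma,j}|,
\]
with at most $m$ nonzero complex roots $\theta_{\sigma,j}$.

Put $\eta:=\varepsilon_1/(2Sm)$. The real numbers within distance $\eta$ of a root for some timetable form a set of measure at most $\varepsilon_1$. Fix $\theta\in[1-\varepsilon_1,1+\varepsilon_1]$ outside this set. For $|\theta|\le2$, $0<\eta\le1$ and $|\theta-\theta'|\ge\eta$, we have
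\begin{equation}\label{eq:root}
|1-\theta/\theta'|\ge\frac{|\theta-\theta'|}{|\theta-\theta'|+2}\ge\frac\eta3 .
\end{equation}
So $|\det\Phi_\sigma(\theta)|\ge M(A)^{NT}(\eta/3)^m$ for every $\sigma$.

Now run the protocol on $(A,\theta B)$. Each $\xi$ in the unit ball produces some timetable $\sigma$, and then $\|\Phi_\sigma(\theta)\xi\|\le\Gamma$. The unit ball is thus covered by at most $S$ ellipsoids of relative volumes $\Gamma^{Nr}/|\det\Phi_\sigma(\theta)|$. Therefore
\[
1\le S\,\Gamma^{Nn}M(A)^{-NT}(3/\eta)^m,
\]
which is \eqref{eq:conv}.
\end{proof}

From now on, set $\varepsilon_1:=\tau^2\varepsilon/(2\|B_{\rm tr}\|)$. Stabilizability gives $B_{\rm tr}\ne0$ whenever $\varrho\ge1$. By Lemma~\ref{lem:size},
\begin{equation}\label{eq:seg}
[A\ \ \theta B_{\rm tr}]\in\Sigma\quad\text{if }\ \|A-A_{\rm tr}\|\le\tfrac12\tau^2\varepsilon,\ \ |\theta-1|\le\varepsilon_1 .
\end{equation}
We can now state the main result.

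\begin{thm}[Data-rate theorem for data-driven STC]\label{thm:main}
Let Assumptions~\ref{as:graph} and \ref{as:data} hold, let $(A_{\rm tr},B_{\rm tr})$ be stabilizable with $\varrho>1$, and let $\varepsilon$ be small. For $\kappa_0\le\kappa\le L/\log L$,
\[
L-C\log L\ \le\ h^\star_\kappa\log M\ \le\ L+C\sqrt{\kappa L\log L}.
\]
In particular, \eqref{eq:law} holds for every fixed $\kappa\ge\kappa_0$, and more generally when $\kappa_0\le\kappa=o(L/\log L)$.
\end{thm}
\begin{proof}
The lower bound is Theorem~\ref{thm:design}. For the upper bound, take an $(h,\kappa)$-admissible protocol. Decreasing $h$ preserves admissibility, and the claimed bound is $O(L)$. It therefore suffices to treat $1\le h\le L^2$. Set
\[
w:=\big\lceil\sqrt{\kappa L/\log L}\,\big\rceil\ge\kappa,\quad T:=\lfloor wh\rfloor,\quad m:=N(\kappa+w).
\]
By \eqref{eq:seg}, Lemma~\ref{lem:conv} applies to the true plant with $\Gamma=\varepsilon^{-\kappa}$. Since $\log S\le m\log(NT+m)\le Cw\log L$, it gives
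\[
(wh-1)\log M\le(\kappa+w)L+Cw^2\log L+n\kappa L .
\]
Dividing by $w$ yields $h\log M\le L+C(\kappa L/w+w\log L)$, as required.
\end{proof}

\begin{remark}[\emph{Inter-event times}]
For $p=1$, an update of a held input is one message. Theorem~\ref{thm:main} then gives the best average inter-event time, and a constant gain with a constant period attains its leading term. Within the admissible class, neither a better STM nor a less conservative lifted representation can improve that term.

For $p>1$, the theorem is sharp for the number of reals. If an event may replace the whole held input, it places the best average inter-event time between $(1-o(1))L/\log M$ and $(p+o(1))L/\log M$. We do not determine the constant in that case.
\end{remark}

\begin{remark}[\emph{Sharpness of the range of $\kappa$}]\label{rem:kappa}
The formula fails for $\kappa\ge CL/\log L$, because the event times can then describe the plant. Take $n=p=1$ and cover $\Sigma$ by $O(\varepsilon^{-2})$ discs of radius $\varepsilon^2$. A rule that knows the plant can name its disc through the positions of $O(L/\log L)$ dummy messages, each placed in a slot of $\lceil L\rceil$ steps. With zero input during this phase, the overshoot is $\varepsilon^{-O(L/\log L)}$. The period-$h$ deadbeat gain for the center of the disc then has closed-loop factor $O(\varepsilon^2hM^h)$. This permits $h\log M=(2-o(1))L$.
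\end{remark}

\subsection{Agents of spectral radius one}\label{sec:marg}
Oscillators and integrator chains have $M=1$. Their communication cost is set by the slightly unstable plants that the data cannot exclude.

\begin{thm}[Communication limit at spectral radius one]\label{thm:marg}
Let Assumptions~\ref{as:graph} and \ref{as:data} hold, and let $\varrho=1$. Let $d$ be the size of the largest Jordan block of $A_{\rm tr}$ on the unit circle. There is $\kappa_0$, depending only on the true plant and $N$, such that for fixed $\kappa\ge\kappa_0$ and small $\varepsilon$,
\[
c\,\varepsilon^{-1/d}L\le h^\star_\kappa\le C\varepsilon^{-1/d}L .
\]
Here $C$ and the threshold for $\varepsilon$ may also depend on $\kappa$.
\end{thm}
\begin{proof}
\emph{Upper bound.} Take a Jordan block of size $d$ with eigenvalue $\lambda$, $|\lambda|=1$, and add $c\varepsilon\lambda^d$ to its lower left entry. If $\lambda$ is not real, make the conjugate change in the conjugate block. For small $c$ this gives a real matrix $A$ as in \eqref{eq:seg}, with the eigenvalue $\lambda(1+(c\varepsilon)^{1/d})$. Thus $\log M(A)\ge c\varepsilon^{1/d}$.

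As before, we may assume $1\le h\le\varepsilon^{-2}$. Apply Lemma~\ref{lem:conv} with $T=\lfloor h\rfloor$, $m=N(\kappa+1)$ and $\Gamma=\varepsilon^{-\kappa}$. Then $\log S\le CL$, so $\varepsilon^{1/d}T\le CL$.

\emph{Lower bound.} Put $\mu:=\varepsilon^{1/d}$. Choose a fixed basis in which $A_{\rm tr}$ is the direct sum of a strict contraction and its Jordan blocks on the unit circle. Scale each of these blocks by $\mathrm{diag}(1,\mu,\mu^2,\dots)$. In the scaled basis, $A_{\rm tr}$ has norm at most $1+\mu$. A perturbation of original norm $2\varepsilon$ has scaled norm at most $C\varepsilon\mu^{1-d}=C\mu$. Therefore
\begin{equation}\label{eq:pow}
\|A^t\|\le C\mu^{1-d}e^{C\mu t}\qquad\text{for all }[A\ B]\in\Sigma .
\end{equation}

For $F\in\mathbb R^{np\times n}$, define $R(A,B):=A^n+[A^{n-1}B\ \cdots\ B]F$. By stabilizability, some fixed $F$ makes the range of $R_{\rm tr}:=R(A_{\rm tr},B_{\rm tr})$ lie in the stable subspace of $A_{\rm tr}$. Then $\|A_{\rm tr}^jR_{\rm tr}\|\le Ce^{-cj}$, and $\|R(A,B)-R_{\rm tr}\|\le C\varepsilon$ on $\Sigma$. Using \eqref{eq:pow} in
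\[
A^sR_{\rm tr}=A_{\rm tr}^sR_{\rm tr}+\sum_{j<s}A^{s-1-j}(A-A_{\rm tr})A_{\rm tr}^jR_{\rm tr}
\]
gives $\|A^sR(A,B)\|\le Ce^{-cs}+C\mu e^{C\mu s}$. For $s:=\lfloor c_1L/\mu\rfloor$ with a sufficiently small constant $c_1$, we conclude that
\begin{equation}\label{eq:cycle}
\|A^sR(A,B)\|\le\tfrac12\qquad\text{for all }[A\ B]\in\Sigma .
\end{equation}

Each follower repeats a cycle of $n+s$ steps. It reads $\zeta_i$, applies the $n$ inputs stacked in $F\zeta_i$, and then holds the input at zero. This takes $n+1$ input updates, hence at most $p(n+1)$ messages per cycle.

By \eqref{eq:cycle}, one cycle halves $\|\zeta_i\|$, up to a term driven by the parent's input. By \eqref{eq:pow}, all gains within a cycle are at most $\varepsilon^{-C}$. Induction down the tree, as in Theorem~\ref{thm:design}, proves admissibility with $h=(n+s)/(p(n+1))$.
\end{proof}

For a given $s$, \eqref{eq:cycle} is a convex constraint on $F$ that involves only $\Sigma$. Its solution of least norm can be used, so this protocol too can be selected from the data. We make no claim about the cost of computing it.

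\subsection{Comparison with other classes of controllers}\label{sec:other}
The first result below removes the overshoot and dwell-time conditions for the law \eqref{eq:li} with common event times. It also shows that Laplacian weights can be costly.

\begin{prop}[Laplacian-weighted STC]\label{prop:lap}
Let Assumption~\ref{as:data} hold, let $|\det A_{\rm tr}|>1$, and let $\mathcal H$ have $\nu$ distinct eigenvalues. Suppose that \eqref{eq:li} achieves consensus for every constant plant in $\Sigma$, with a constant gain $K$ and common event times $0=t_0<t_1<\cdots$ chosen by any rule. For small $\varepsilon$, there is a plant in $\Sigma$ such that, for almost every initial state,
\[
\limsup_{k\to\infty}\frac{t_k}{k}\le\frac{pL+C\log L}{\nu\log|\det A_{\rm tr}|}.
\]
The constants may depend on $\mathcal H$, but not on $K$ or the rule.
\end{prop}
\begin{proof}
Let $\chi_1,\dots,\chi_\nu$ be the distinct eigenvalues. Choose one left eigenvector for each, in conjugate pairs. Their real and imaginary parts give $R\in\mathbb R^{\nu\times N}$ of full row rank with $R\mathcal H=\mathcal H'R$, where $\mathcal H'$ has these eigenvalues.

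For the plant $(A_{\rm tr},\theta B_{\rm tr})$, an interval of length $s$ multiplies $y:=(R\otimes I)\delta$ by
\[
F_s=I\otimes A_{\rm tr}^s+\theta\mathcal H'\otimes B_sK,\qquad B_s:=\sum_{j<s}A_{\rm tr}^jB_{\rm tr}.
\]
If $\mu_{s,1},\dots,\mu_{s,p}$ are the eigenvalues of $KA_{\rm tr}^{-s}B_s$, then
\[
\det F_s=(\det A_{\rm tr})^{\nu s}\prod_{l=1}^p\prod_{a=1}^\nu(1+\theta\chi_a\mu_{s,l}).
\]
Choose $\theta$ with $|\theta-1|\le\varepsilon_1$ that lies, for every $s\ge1$, at distance at least $\varepsilon_1/(4p\nu s^2)$ from the roots of this polynomial. The excluded set has measure less than $\varepsilon_1$, so this is possible. By \eqref{eq:root}, every factor has modulus at least $c\varepsilon/s^2$. Moreover,
\[
\chi_b(1+\theta\chi_a\mu)-\chi_a(1+\theta\chi_b\mu)=\chi_b-\chi_a .
\]
So for each $l$, all but at most one of the $\nu$ factors have modulus at least $c$. Hence
\[
|\det F_s|\ge|\det A_{\rm tr}|^{\nu s}(c\varepsilon/s^2)^p .
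\]

Consider the words $(s_1,\dots,s_k)$ with $\prod_j|\det F_{s_j}|\ge\prod_j(4s_j^2)$. The points that some such word maps into the unit ball have total volume at most $C(\sum_s1/(4s^2))^k\le C2^{-k}$. By the Borel--Cantelli lemma, almost every $y(0)$ lies in only finitely many of these sets.

Since $y(t_k)\to0$, the actual word satisfies the reverse inequality for all large $k$. Concavity of the logarithm then gives
\[
\nu\frac{t_k}{k}\log|\det A_{\rm tr}|\le pL+C+(2p+2)\log\frac{t_k}k .
\]
This first implies $t_k/k\le CL$, and then the claim.
\end{proof}

Suppose that $p=1$ and that $A_{\rm tr}$ has no eigenvalue inside the unit disc. Then $|\det A_{\rm tr}|=M$, and the bound is smaller than the optimum by a factor $\nu$. A tree with unit weights has $\nu=1$, and Theorem~\ref{thm:design} attains the bound to leading order.

The second result removes linearity. A nonlinear controller could identify a constant plant from noise-free online samples. We therefore ask, as a Lyapunov function common to all consistent plants does, that the guarantee survive a change of plant at events. The proof reads the gain error as a logarithmic quantizer, following \cite{Fu}.

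\begin{prop}[Nonlinear controllers]\label{prop:nl}
Let Assumption~\ref{as:data} hold, let $p=1$ and $\varrho>1$, and fix $\kappa$. Consider any causal deterministic controller in which the input of follower $1$ is initially zero and is held between its events. Suppose that this follower has at most $\kappa+t/h$ events before time $t$, and that $\|\delta(t)\|\le\varepsilon^{-\kappa}\|\delta(0)\|$. Suppose that both bounds hold for all $t$ and all initial states, whenever the plant is switched within $\Sigma$ at these events. Then, for small $\varepsilon$,
\[
h\log M\le L+C\log L,
\]
with constants that may depend on $\kappa$.
\end{prop}
\begin{proof}
Assume $1\le h\le L^2$ and set $T:=\lfloor Lh\rfloor$. At each event, switch to $(A_{\rm tr},\theta B_{\rm tr})$, with $\theta\in[1,1+\varepsilon_1]$ chosen so that
\[
\theta u_1\in\{0\}\cup\{\pm(1+\varepsilon_1)^j:j\in\mathbb Z\}.
\]
Take $Q$ and $A_u$ as in Lemma~\ref{lem:conv}. Start from $\delta_1(0)=Q^\top\xi$ with $\|\xi\|\le1$, and with all other errors zero.

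The overshoot bound at consecutive times gives $|\theta u_1|\le C\varepsilon^{-\kappa}$. Replacing the values below $e^{-CT}$ by zero changes $\delta_1(T)$ by at most one. There remain at most $C(T+L)/\varepsilon$ possible values, and there are at most $\kappa+L$ events. So there are at most $(L^C/\varepsilon)^{\kappa+L}$ modified input signals.

The image of the unit ball under the $T$th power of $A_u$ is covered by that many balls of radius $2\varepsilon^{-\kappa}$. Comparing volumes gives
\[
T\log M\le(\kappa+L)(L+C\log L)+n(\kappa L+1).
\]
Dividing by $L$ proves the claim.
\end{proof}

The protocol of Theorem~\ref{thm:design} tolerates such switching. Under Assumption~\ref{as:graph} and for $\kappa\ge\kappa_0$, it is therefore optimal in this class too, up to $O(\log L)$ steps.

\section{Examples}\label{sec:ex}
The following examples evaluate the asymptotic formulas. They are not simulations.

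\subsection{Pendulums and double integrators}
The pendulums in \cite{Li} have length $1$\,m and time step $0.02$\,s. Their exact discretization has the simple eigenvalues $\exp(\pm0.02\sqrt{9.8}\,\mathrm i)$. Theorem~\ref{thm:marg} gives a best average inter-event time of order $\varepsilon^{-1}\log(1/\varepsilon)$. For double integrators, $d=2$ and the order falls to $\varepsilon^{-1/2}\log(1/\varepsilon)$.

If the same pendulums are linearized at the upright position, then $\log M=0.02\sqrt{9.8}\approx0.0626$. By Theorem~\ref{thm:main}, dividing the noise amplitude by ten adds only about $37$ steps, or $0.74$\,s, to the leading term.

\subsection{Effect of the graph weights}
Let $N$ scalar unstable followers form an undirected path, with one end attached to the leader. The matrix $\mathcal H$ is symmetric, tridiagonal and irreducible, so $\nu=N$. By Proposition~\ref{prop:lap}, the law \eqref{eq:li} with common event times needs, in the worst case, at least $(1-o(1))N$ times as many events as \eqref{eq:prot} on the same network.

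\section{Conclusions}\label{sec:con}
We have determined the communication needed for consensus from accurate, well-conditioned data, over all linear protocols with polynomial overshoot and a bounded excess of messages. For stabilizable, exponentially unstable agents, each follower needs $(1+o(1))\log M/\log(1/\varepsilon)$ real numbers per step. A periodic protocol on a spanning tree attains this rate, and no triggering rule lowers its leading term. For agents of spectral radius one, the rate has order $\varepsilon^{1/d}/\log(1/\varepsilon)$. The leading constant in the latter case remains open, as does the exact event rate when each event updates several inputs at once.

\end{document}
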